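# The Kernel Query Complexity of Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many kernel evaluations are needed to fit an autoregressive model of order $d$ to $n$ observations in the feature space of a general kernel. The best known bound is $O(nd)$, due to Shi and Woodruff. We show that $\Omega(nd)$ evaluations are necessary for every finite approximation factor, and that their count is optimal within a factor $2+o(1)$. We then determine, up to polylogarithmic factors, the conditioning at which this barrier appears. Let $\kappa$ be the condition number and let $\gamma=\max\{1,\epsilon n/\kappa\}$. For $n\ge d^5/\epsilon$, a $(1+\epsilon)$-approximation can be found with $\tilde O(n+nd/\gamma^{2/3})$ evaluations and requires $\tilde\Omega(n+nd/\gamma)$. In particular, $\tilde O(n)$ evaluations suffice for every kernel as long as $\kappa\le\epsilon n/d^{3/2}$.

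## 1 Introduction

Kernel methods apply a linear model to points lifted by a feature map $\phi$, using only inner products of the lifted points. For a general kernel these inner products are the only access to the data, so their number is a basic measure of cost.

In kernel autoregression one is given a series $b_1,\dots,b_{n+d}$ with $n>d$. Write $v_t=\phi(b_t)$ and $K_{st}=\langle v_s,v_t\rangle$. One wants a filter $x=(x_0,\dots,x_d)$ with $x_0=1$ that minimizes
$$f(x)=\sum_{t=d+1}^{n+d}\Big\|\sum_{j=0}^d x_jv_{t-j}\Big\|^2=x^TGx. \tag{1}$$
Here $-x_1,\dots,-x_d$ are the regression coefficients, and $G$ is the Gram matrix of the target and the $d$ columns of the design matrix. We call $x$ *$\alpha$-approximate* if $x_0=1$ and $f(x)$ is at most $\alpha$ times the minimum. A *query* returns one entry of $K$. Algorithms may be adaptive and randomized.

Kumar and Jawahar (2007) studied this model. Shi and Woodruff (2019) observed that $G$ depends only on the entries $K_{st}$ with $|s-t|\le d$, which reduced the number of queries from $O(n^2)$ to at most $(n+d)(d+1)$. For scalar series they obtained a running time nearly linear in $n$, plus $\mathrm{poly}(d/\epsilon)$. Their work on structured regression was extended by Meyer et al. (2022), but we know of no improvement for general kernels. Shi and Woodruff describe their kernel bound as optimal because of the size of the design matrix. However, that matrix is determined by only $n+d$ points, so its size does not give a lower bound.

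Kernel query lower bounds are known for empirical risk minimization (Cesa-Bianchi, Mansour and Shamir 2015), low rank approximation (Musco and Woodruff 2017), and ridge regression and clustering (Fernández, Woodruff and Yasuda 2019). In those problems the output has at least one parameter per point. In (1) there are only $d$ unknowns, and sampling usually makes such problems cheap. This raises the question: *does kernel autoregression really need $d$ kernel evaluations per observation, and if so, on which inputs?*

**Our Contributions.** We answer both parts. We measure conditioning by an upper bound $\kappa$ on $\mathrm{tr}(K)/\lambda_{\min}(G)$. Each diagonal entry of $G$ is $\mathrm{tr}(K)$ with $d$ terms omitted, so up to end effects this ratio compares the average eigenvalue of $G$ with the least. The notation $\tilde O,\tilde\Omega$ hides powers of $\log n$.

- *General inputs* (Theorem 5). For every finite $\alpha$, finding an $\alpha$-approximate filter with probability $\delta$ takes $(\delta/2-o(1))nd$ queries as $d$ and $n/d$ grow. This holds for the linear, polynomial and Gaussian kernels.
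- *Bounded condition number* (Theorems 4 and 8). Let $\epsilon\le1/20$, $\kappa\ge2$, $n\ge d^5/\epsilon$ and $\gamma=\max\{1,\epsilon n/\kappa\}$. The number $Q$ of queries needed for a $(1+\epsilon)$-approximate filter satisfies
$$\tilde\Omega\big(n+nd/\gamma\big)\ \le\ Q\ \le\ \tilde O\big(n+nd/\gamma^{2/3}\big). \tag{2}$$

Thus the threshold is $\kappa\approx\epsilon n$, with no loss of powers of $d$ or $1/\epsilon$. Above it, only polylogarithmic factors can be saved. A factor $\gamma$ below it, one saves a factor $\tilde\Omega(\min\{d,\gamma^{2/3}\})$. For comparison, sampling windows of the series by their traces takes $n+\tilde O(\kappa d^3/\epsilon)$ queries, which beats $nd$ only when $\gamma>d^2$.

The two sides of (2) also agree when $\gamma\ge d^{3/2}$. We do not determine the exact exponent of $\gamma$ between the two ends. Our lower bounds concern access through kernel values, and do not apply to algorithms that sketch the coordinates of the points.

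**Applications.** Our algorithm outputs a spectral approximation to $G$. It therefore also handles ridge autoregression, with no assumption on the data. For the linear kernel on $\mathbb R^p$, our first lower bound gives the tight complexity $\Theta(n\min\{d,p\})$.

**Our Techniques.** The algorithm cuts the series into blocks and repeatedly discards half of the unimportant ones, in the spirit of Koutis (2014) and Cohen et al. (2015). The difficulty is to certify that a block is unimportant without reading its roughly $d^2$ entries. A windowed Fourier transform reduces this to deciding whether a few weighted sums of the block's vectors are short. Sums of kernel entries have been estimated quickly for nonnegative entries (Backurs et al. 2021), but ours involve almost complete cancellation. We test them by combining Nyström deflation with row sampling at all scales.

The first lower bound hides an outlier in a new orthogonal direction. It changes one diagonal entry of $K$ by its squared length. Much smaller noise, lying in the span of a strong signal, changes $K$ to first order and masks the outlier until about $d$ entries of its row are read. Counting degrees of freedom in this way is familiar from Gram matrix completion (Singer and Cucuringu 2010).

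That construction is very ill conditioned, so (2) needs a different one. We hide a few sign flips in random matchings, so that they affect one narrow frequency band. A narrow band ordinarily has little influence on (1). We make it decisive by adding sinusoids at the zeros of the Chebyshev window of Dolph (1946).

## 2 An Algorithm Based on Testing and Halving

Throughout, $\Lambda=\lceil C_0\log n\rceil$ for a large constant $C_0$. "With high probability" means with failure probability $n^{-c}$, where $c$ grows with $C_0$. We write $X\approx_\eta Y$ for $(1-\eta)Y\preceq X\preceq(1+\eta)Y$.

We use the following case of the matrix Bernstein inequality (Tropp 2012). Let $Y_i$ be independent positive semidefinite (PSD) $k\times k$ matrices. Suppose $Z\succ0$ is fixed, $Y_i\preceq\sigma Z$, and $\mathbb E\sum_iY_i\preceq Z$. Then for $\eta\le1$,
$$\Pr\Big[-\eta Z\preceq\sum_i(Y_i-\mathbb EY_i)\preceq\eta Z\Big]\ge1-2k\,e^{-\eta^2/(3\sigma)}. \tag{3}$$
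We also need a standard perturbation bound.

**Lemma 1.** *Let $G\succ0$ and $G'\approx_\eta G$ with $\eta\le1/2$. A filter that is $(1+\epsilon)$-approximate for $G'$ is $(1+6\epsilon+8\eta^2)$-approximate for $G$.*

*Proof.* Let $x$ be the filter, let $y,y'$ be the minimizers for $G,G'$, and put $e=y'-y$. Since $e_0=0$, we have $e^TGy=e^TG'y'=0$. Hence
$$\tfrac12\|e\|_G^2\le e^TG'e=-e^T(G'-G)y\le\eta\|e\|_G\|y\|_G.$$
Also $\|x-y'\|_G^2\le2\|x-y'\|_{G'}^2\le3\epsilon\|y\|_G^2$. So the excess cost $\|x-y\|_G^2$ is at most $(6\epsilon+8\eta^2)\|y\|_G^2$. ∎

Read the diagonal of $K$ and rescale so that $\mathrm{tr}(K)=n$. Fix $\eta\le1/2$ and $\lambda\ge1/\eta^2$. Our goal is a matrix $\hat G$ with
$$|x^T(\hat G-G)x|\le\eta\,x^TGx+2\eta\lambda\|x\|^2\qquad\text{for all }x\in\mathbb R^{d+1}. \tag{4}$$

**Reduction to Small Subspaces.** We use a tight Gabor frame (Daubechies, Grossmann and Meyer 1986). Put $W=(\Lambda+1)d$ and $D=W+d$. Let $g(t)=g_0\sin^\Lambda(\pi t/W)$ for $0\le t<W$, and $g(t)=0$ otherwise.

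Summing over $\Lambda+1$ equally spaced points removes all nonzero frequencies of $\sin^{2\Lambda}$. Thus $\sum_{i\in\mathbb Z}g(t-id)^2=g_0^2(\Lambda+1)\binom{2\Lambda}{\Lambda}4^{-\Lambda}$, and we choose $g_0\le1$ to make this equal to $1$. Inserting this partition of unity into (1) writes $f$ as a sum of nonnegative terms, one for each $i$.

Call $i$ *interior* if $[id,id+W)$ contains only times in $\{d+1,\dots,n+d\}$. The other terms involve only the first and last $O(W)$ points, and we compute them exactly with $\tilde O(d^2)$ queries. For interior $i$, let $K_i$ be the $D\times D$ Gram matrix of $(v_{id+s})_{-d\le s<W}$, and let $S=\sum_iK_i$. By Parseval's identity, the interior terms sum to
$$\sum_\theta c_{x,\theta}^*Sc_{x,\theta},\qquad c_{x,\theta}(s)=W^{-1/2}\sum_jx_j\,g(s+j)\,e^{\mathrm i\theta(s+j)}, \tag{5}$$
where $\theta$ ranges over the $W$ multiples of $2\pi/W$ in $[0,2\pi)$. The same identity for one block of orthonormal vectors gives $\sum_\theta\|c_{x,\theta}\|^2=d\|x\|^2$.

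Let $V_\theta\subseteq\mathbb C^D$ be the span of the sequences $e^{\mathrm i(\theta+\pi(2k-\Lambda)/W)s}$ for $0\le k\le\Lambda$. These $\Lambda+1$ sequences are orthogonal on $[0,W)$, so
$$\|c\|_\infty^2\le\|c\|^2/d\qquad\text{for }c\in V_\theta. \tag{6}$$
If $g$ were not truncated, $c_{x,\theta}$ would lie in $V_\theta$. The values removed by truncation in (5) are at most $(\pi/(\Lambda+1))^\Lambda\le8^{-\Lambda}$ in modulus. So $c_{x,\theta}$ is within $\mathrm{poly}(n)8^{-\Lambda}\|x\|$ of $V_\theta$.

Put $\mu=\lambda/d$. It now suffices to find $\hat S$ with $0\preceq\hat S\preceq2^\Lambda S$ such that
$$\hat S+\mu I\approx_\eta S+\mu I\quad\text{as forms on each }V_\theta. \tag{7}$$
Indeed, define $\hat G$ by using $\hat S$ in (5), and sum (7) over $\theta$. The error is at most $\eta\,x^TGx+\eta\lambda\|x\|^2$, plus the effect of projecting each $c_{x,\theta}$ onto $V_\theta$. That effect is at most $\mathrm{poly}(n)4^{-\Lambda}\|x\|^2\le\eta\lambda\|x\|^2$, which gives (4).

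**Testing a Block.** The saving in queries comes from the next lemma. Its two thresholds differ by a factor $\tilde O(D^2)$, which will only affect a lower order term.

**Lemma 2.** *Let $A$ be a real PSD $D\times D$ matrix with $\mathrm{tr}(A)\le D$, and let $E>0$. Let $\mathcal C$ be a set of $\mathrm{poly}(n)$ vectors in $\mathbb C^D$ with $\|c\|_\infty\le1$. There is a test reading $\tilde O(D+D^2/E^{2/3})$ entries of $A$ which, with high probability,*

1. *flags $A$ if some $c\in\mathcal C$ has $c^*Ac\ge E$;*
2. *flags $A$ only if some $c\in\mathcal C$ has $c^*Ac\ge E/(8D\Lambda)^2$.*

*Proof.* If $E<1$, read all of $A$. Otherwise the queries below do not depend on $c$, so by a union bound we may consider a single $c$.

View $A$ as the Gram matrix of vectors $u_t$, and read its diagonal. Split each $u_t$ into $\lceil\|u_t\|\rceil$ equal pieces, each inheriting the coefficient $c_t$. This leaves $D'\le2D$ vectors of norm at most $1$, and does not change $w=\sum_tc_tu_t$.

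Let $y_t=\sum_s\langle u_t,u_s\rangle c_s$. Then $|y_t|\le\|w\|$ and $\sum_t|y_t|\ge\|w\|^2=c^*Ac$. Sort the $|y_t|$ and group them dyadically. This shows that for some power of two $k\le D'$,
$$\text{at least }k\text{ indices }t\text{ have }|y_t|\ge\|w\|^2/(k\Lambda). \tag{8}$$

Draw $a=\lceil C\Lambda D/E^{2/3}\rceil$ uniformly random landmark indices, where $C$ is a large constant, and read their rows. Let $\Pi$ project onto the span of the landmark vectors. All values $\langle\Pi u_t,\Pi u_s\rangle$ are now known, so one further query gives the Nyström residual $\rho_{ts}=\langle(I-\Pi)u_t,u_s\rangle$.

We bound this residual in the usual way (cf. Musco and Musco 2017). Let $\Sigma=\frac1{D'}\sum_su_su_s^T$, and apply (3) to the landmarks with $Z=\Sigma+(\Lambda/a)I$, $\sigma=1/\Lambda$ and accuracy $1/2$. With high probability, every $z$ orthogonal to the landmarks satisfies $z^T\Sigma z\le(\Lambda/a)\|z\|^2$. Taking $z=(I-\Pi)u_t$ gives
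$$\sum_s\rho_{ts}^2\le D'\Lambda/a\qquad\text{for all }t.$$

For each power of two $k\le D'$, choose $\lceil\Lambda D'/k\rceil$ random indices $t$ and estimate each $y_t$ as follows.

- If $k\ge D/a$, read the whole row.
- If $k<D/a$, compute the projected part of $y_t$ exactly, and estimate $\sum_s\rho_{ts}c_s$ from $ak$ uniform samples. Take medians of the real and imaginary parts over $\Lambda$ repetitions.

In the second case one repetition has variance $O(\Lambda D^2/(a^2k))$. With high probability the error is therefore
$$O\Big(\frac{\sqrt\Lambda\,D}{a\sqrt k}\Big)\le O\Big(\frac{\sqrt\Lambda\,(D/a)^{3/2}}{k}\Big)\le\frac{E}{4k\Lambda}.$$
In both cases, each $k$ costs $\tilde O(aD)$ queries.

Flag $A$ if some estimate at scale $k$ exceeds $E/(2k\Lambda)$ in modulus. The first claim follows from (8), since the sample contains one of those $k$ indices with high probability. For the second, a flag implies $\|w\|\ge|y_t|\ge E/(8D\Lambda)$, and $E^2\ge E$. ∎

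**The Halving Procedure.** Split each $K_i$ into $\lceil\mathrm{tr}(K_i)/D\rceil$ equal summands, called *items*. There are at most $n/d$ blocks and $\mathrm{tr}(S)\le Dn/d$. So there are at most $2n/d$ items, each of trace at most $D$. Suppose for now that we know a matrix $M$ with
$$\tfrac16(S+\mu I)\preceq M\preceq S+\mu I\quad\text{on each }V_\theta. \tag{9}$$
Let $\mathcal B$ be the union of an $M$-orthonormal basis of each $V_\theta$, so $|\mathcal B|=\tilde O(d)$. By (6) and (9), every $c\in\mathcal B$ has $\|c\|_\infty^2\le6/\lambda$. Put $\chi=\eta^2/(8\Lambda^4)$.

> **Algorithm 1: Test and Halve**
>
> 1. Put all items in a pool and set $\hat S=0$.
> 2. For $\ell=0,\dots,\Lambda-1$:
>    - Apply Lemma 2 to every item in the pool, with $\mathcal C=\sqrt{\lambda/6}\,\mathcal B$ and $E=\chi\lambda/(6\cdot2^\ell)$.
>    - Read each flagged item $A$ in full, add $2^\ell A$ to $\hat S$, and remove $A$ from the pool.
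>    - Discard each remaining item independently with probability $1/2$.
> 3. Return $\hat S$.

Let $S_\ell=\hat S+2^\ell\sum_{A\in\text{pool}}A$ at the start of level $\ell$, so that $S_0=S$. We claim that with high probability, $S_\ell+\mu I\approx_{\ell\eta/\Lambda}S+\mu I$ on each $V_\theta$.

Assume this for $\ell$. An unflagged item has $2^\ell c^*Ac<\chi$ for all $c\in\mathcal B$. Bounding the norm by the trace gives $2^\ell A\preceq(\Lambda+1)\chi M$ on $V_\theta$. Apply (3) to the discarding step with $Z=2(S+\mu I)$, $\sigma=(\Lambda+1)\chi$ and accuracy $\eta/(2\Lambda)$. This gives the claim for $\ell+1$. After $\Lambda$ levels the pool is empty with high probability, and (7) follows.

**Counting Queries.** The pool has expected size at most $2^{-\ell}\cdot2n/d$ at level $\ell$. The expected cost of the tests is thus
$$\sum_\ell\frac{2n}{2^\ell d}\,\tilde O\Big(d+d^2\Big(\frac{2^\ell}{\eta^2\lambda}\Big)^{2/3}\Big)=\tilde O\Big(n+\frac{nd}{(\eta^2\lambda)^{2/3}}\Big).$$
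Each flagged item has $2^\ell c^*Ac\ge\chi/(8D\Lambda)^2$ for some $c\in\mathcal B$, whereas $c^*S_\ell c\le12$. So only $\tilde O(d^3/\eta^2)$ items are flagged, and reading them costs $\tilde O(d^5/\eta^2)$.

It remains to supply $M$. We decrease the regularization geometrically, as in Li, Miller and Peng (2013). If $\mu\ge\mathrm{tr}(S)$, then $M=\mu I$ satisfies (9). Otherwise, run the procedure recursively with $2\lambda$. From its output $\hat S$, set $M=(\hat S+2\mu I)/3$, which satisfies (9) by (7). There are $O(\log n)$ runs in all. Stopping at a large constant times the above cost and undoing the scaling, we obtain the following.

**Theorem 3.** *Let $\eta\le1/2$ and $\lambda>0$, and suppose $\gamma'=\eta^2\lambda n/\mathrm{tr}(K)\ge1$. There is a polynomial time algorithm which makes $\tilde O(n+nd/\gamma'^{2/3}+d^5/\eta^2)$ queries and, with probability $0.99$, returns $\hat G$ satisfying (4).*

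**Theorem 4.** *Given $\epsilon\in(0,1)$ and $\kappa\ge\mathrm{tr}(K)/\lambda_{\min}(G)$, let $\gamma=\max\{1,\epsilon n/\kappa\}$. A $(1+\epsilon)$-approximate filter can be found with probability $0.99$, in polynomial time, using $\tilde O(n+nd/\gamma^{2/3}+d^5/\epsilon)$ queries.*

*Proof.* If $\gamma<81$, compute $G$ exactly. Otherwise use Theorem 3 with $\lambda=\mathrm{tr}(K)/\kappa$ and $\eta=\sqrt\epsilon/9$. Then $\hat G\approx_{3\eta}G$, and Lemma 1 applies to the minimizer for $\hat G$. ∎

## 3 Lower Bounds

We identify a filter with the polynomial $x(z)=\sum_jx_jz^j$. The norm of a polynomial is the Euclidean norm of its coefficients. Our instances use the linear kernel and are random, so we may fix the algorithm's coins. Let $q$ be its number of queries.

**General Inputs.** Fix $\alpha\ge1$ and integers $r,k\ge1$ with $r+k\le d$. We construct $k+1$ instances with disjoint sets of solutions. Define recursively
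$$x^{(0)}(z)=(1-z)^r,\qquad B_\ell=5\sqrt\alpha\,\|x^{(\ell)}\|,\qquad\zeta_\ell=\frac1{8B_{\ell-1}},\qquad x^{(\ell)}(z)=x^{(\ell-1)}(z)(1-z/\zeta_\ell).$$
If $x_0=1$, then $|x(\zeta_\ell)-1|\le2\zeta_\ell\|x\|$. Therefore
$$|x(\zeta_\ell)|\le1/2\quad\Longrightarrow\quad\|x\|\ge2B_{\ell-1}. \tag{10}$$
In particular $B_0<\dots<B_k$. Next, for $\ell=k,k-1,\dots,0$, put
$$w_\ell^2=16n(d+1)+2\sum_{i>\ell}\Gamma_i,\qquad\Gamma_\ell=4w_\ell^2B_\ell^2.$$

Let $u_t=(1,t,\dots,t^{r-1})$. Any $r$ of these vectors are linearly independent. Let $c_t\in\mathbb R^k$ have $i$-th coordinate proportional to $\zeta_i^{-t}$, scaled so that this coordinate contributes $\Gamma_ix(\zeta_i)^2$ to (1). Draw $T$ uniformly from $\{d+1,\dots,n\}$, and draw the $\xi_t$ independently and uniformly from the unit ball of $\mathbb R^r$. For a large parameter $\tau$, instance $\ell$ is
$$v_t=\big(\tau u_t+\xi_t,\ c_t,\ w_\ell\mathbf 1[t=T]\big)\in\mathbb R^{r+k+1}.$$
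The *null instance* has $0$ in place of $w_\ell$.

Without the $\xi_t$, the objective would be
$$f_\ell(x)=\tau^2\sum_t\Big\|\sum_jx_ju_{t-j}\Big\|^2+\sum_{i=1}^k\Gamma_ix(\zeta_i)^2+w_\ell^2\|x\|^2.$$
Perturbing each point by a vector of norm at most $2$ changes $\sqrt{f_\ell(x)}$ by at most $2\sqrt{n(d+1)}\|x\|\le\frac12\sqrt{f_\ell(x)}$. Hence $f_\ell/4\le f\le9f_\ell/4$.

The filter $x^{(\ell)}$ annihilates the sequence $u_t$ and vanishes at $\zeta_1,\dots,\zeta_\ell$. Since $x(\zeta_i)^2\le2\|x\|^2$ for every $x$, we get $f_\ell(x^{(\ell)})\le2w_\ell^2\|x^{(\ell)}\|^2$. An $\alpha$-approximate $x$ therefore has
$$f_\ell(x)\le9\alpha f_\ell(x^{(\ell)})\le w_\ell^2B_\ell^2.$$
This gives $\|x\|\le B_\ell$ and, for $\ell\ge1$, $|x(\zeta_\ell)|\le1/2$. By (10), $\|x\|$ lies in $I_\ell=(B_{\ell-1},B_\ell]$, where $B_{-1}=0$. These intervals are disjoint.

**Theorem 5.** *Let $r,k\ge1$ with $r+k\le d$, and let $\alpha$ be finite. Suppose an algorithm makes $q$ queries and returns an $\alpha$-approximate filter with probability at least $\delta$ on every series in $\mathbb R^{r+k+1}$. Then, even if the diagonal of $K$ is given for free,*
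$$q\ge\frac12\Big(\delta-\frac1{k+1}\Big)\,r\,(n-d).$$

*Proof.* Instance $\ell$ differs from the null instance only in $K_{TT}$. Call $s\ne T$ a *partner* if $K_{sT}$ or $K_{Ts}$ is queried. Call a run *light* if there are fewer than $r$ partners. The null instance is independent of $T$, so its run is light with probability at least $1-2q/(r(n-d))$.

Fix $T$, all $\xi_s$ with $s\ne T$, and a set $A$ of fewer than $r$ indices. The entries $K_{TT}$ and $(K_{Ts})_{s\in A}$ determine whether the partner set is exactly $A$. If it is, they also determine the output.

Extend $A$ to a set $A'\not\ni T$ of size $r-1$. After subtracting constants and dividing by $\tau$, the entries $K_{TT}$ and $(K_{Ts})_{s\in A'}$ become
$$\Phi(\xi_T)=\Big(2\langle u_T,\xi_T\rangle+\frac{\|\xi_T\|^2+w^2}{\tau},\ \big(\langle u_s+\xi_s/\tau,\xi_T\rangle\big)_{s\in A'}\Big),$$
where $w$ is $0$ or $w_\ell$. As $\tau\to\infty$, the map $\Phi$ converges in $C^1$ on the ball to an invertible linear map that does not depend on $w$. For large $\tau$ it is a diffeomorphism onto its image, and the density of $\Phi(\xi_T)$ converges almost everywhere. By Scheffé's lemma, the laws for $w=0$ and $w=w_\ell$ are at total variation distance $o(1)$.

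Sum over the finitely many $A$, and average over $T$ and the other $\xi_s$ using bounded convergence. The success probability on instance $\ell$ is then at most
$$\Pr_{\rm null}\big[\|x\|\in I_\ell\big]+\frac{2q}{r(n-d)}+o(1).$$
Average over $\ell$ and let $\tau\to\infty$. ∎

Taking $k=\lfloor\sqrt d\rfloor$ and $r=d-k$ gives the bound $(\delta/2-o(1))nd$.

**Bounded Condition Number.** From now on $\epsilon\le1/20$, $\kappa\ge2$ and $n\ge d^5/\epsilon$.

First, $\Omega(n)$ queries are needed. Let all points be zero except for unit vectors $v_T,v_{T+1}$ with inner product $\pm1/2$, where $T$ is uniform in $\{d+1,\dots,n-1\}$. Then $f_\pm(x)=2\|x\|^2\pm\sum_jx_jx_{j+1}$, so the condition number is at most $2$. Both minima are at most $15/8$, while $f_++f_-\ge4$ whenever $x_0=1$. No filter is $(1+\epsilon)$-approximate for both signs, so the algorithm must locate $T$.

To prove the bound $\tilde\Omega(nd/\gamma)$, we may therefore assume $d\ge\Lambda^2$. Put
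$$P=\lfloor d/(25\Lambda)\rfloor,\qquad J_0=\Lambda/\epsilon,\qquad J_1=224\Lambda J_0,\qquad J_2=52\Lambda^2J_1.$$
Let $m$ be the largest multiple of $P$ that is at most $c\,n/(\gamma\Lambda^2)$, for a small constant $c$. We may also assume $m\ge d^2J_2$, since otherwise $nd/\gamma=\tilde O(d^3/\epsilon)=\tilde O(n)$. The hard series is an orthogonal sum of a random part and a fixed part.

**The Random Part.** Consider the discrete B-spline
$$\psi(z)=(2P)^{1-2\Lambda}(1+z+\dots+z^{2P-1})^{2\Lambda},$$
which has degree less than $d$. Let $\psi_s$ consist of its terms with exponent congruent to $s$ modulo $2P$. Then $\psi_s(z)=\frac1{2P}\sum_{\zeta^{2P}=1}\zeta^{-s}\psi(\zeta z)$, and each term with $\zeta\ne1$ vanishes to order $2\Lambda$ at $z=1$.

So $\psi_s$ has nonnegative coefficients summing to $1$, and $\psi_s-\psi_t$ has $2\Lambda$ vanishing moments. Taylor's theorem gives
$$|(\psi_s-\psi_t)(e^{\mathrm i\omega})|\le\frac{2(4\Lambda P|\omega|)^{2\Lambda}}{(2\Lambda)!}\le2(2eP|\omega|)^{2\Lambda}\le2e^{-\Lambda}\quad\text{for }|\omega|\le2\Lambda/d. \tag{11}$$

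Choose $m/P$ disjoint intervals of length $d$ in $\{d+1,\dots,n\}$, called *slots*. Independently in each slot, do the following.

1. Draw a uniform perfect matching between $\{0,\dots,P-1\}$ and $\{P,\dots,2P-1\}$.
2. Give each matched pair $(s,t)$ a new coordinate. It carries the coefficients of $\psi_s-\psi_t$ during the slot and is zero elsewhere.
3. With probability $JP/m$, pick $s<P$ uniformly and *flip* its pair to $\psi_s+\psi_t$.

The parameter $J\in[J_0,J_2]$ is the expected total number of flips.

Let $F(x)$ and $H(x)$ be the averages of $\|x\cdot(\psi_s-\psi_t)\|^2$ and $\|x\cdot(\psi_s+\psi_t)\|^2$ over all $s<P\le t$. The random part contributes $(m-J)F+JH$ to $\mathbb Ef$. By Cauchy–Schwarz,
$$H(x)\ge2x(1)^2/d. \tag{12}$$

**The Fixed Part.** Let $Y=\sqrt{md/J_0}\in[1,n]$, $L=\operatorname{arccosh}Y\le\Lambda$ and $\beta=\cosh(L/d)$. The Dolph–Chebyshev window is the real polynomial $h$ of degree $d$ with
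$$h(e^{\mathrm i\omega})=e^{\mathrm id\omega/2}\,T_d(\beta\cos(\omega/2)),$$
where $T_d$ is the Chebyshev polynomial. Its constant coefficient is $h_0=\beta^d/2$, which lies in $[1/2,1]$ because $L^2\le d$.

On the unit circle, $|h|\le h(1)=Y$. Since $\cos y\cosh y\le1$ on $[0,\pi/2]$, we also have $|h|\le1$ for $2\Lambda/d\le|\omega|\le\pi$. With (11) and Parseval's identity, this yields
$$\|h\|^2\le1+Y^2\Lambda/d\le2m\Lambda/J_0,\qquad F(h)\le4,\qquad H(h)\le4\|h\|^2. \tag{13}$$

The zeros of $h$ are $z_j=e^{\mathrm i\omega_j}$ for $1\le j\le d$, where $\omega_j\in(0,2\pi)$ satisfies $\beta\cos(\omega_j/2)=\cos\vartheta_j$ and $\vartheta_j=(j-\frac12)\pi/d$. For a filter with $x_0=1$, expand $x(z)/(zh(z))$ in partial fractions and set $z=1$:
$$\frac{x(1)}Y=\frac1{h_0}+\sum_ja_jx(z_j),\qquad a_j=\frac1{z_jh'(z_j)(1-z_j)}. \tag{14}$$
Because $\sin(\omega_j/2)\ge\sin\vartheta_j$, we have
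$$|h'(z_j)|=\frac{d\beta\sin(\omega_j/2)}{2\sin\vartheta_j}\ge\frac d2,\qquad|1-z_j|\ge2\sin\vartheta_j.$$
Hence $\sum_j|a_j|\le\sum_j1/(d\sin\vartheta_j)\le\Lambda$.

Put $U=56m\Lambda$ and $U'=13\Lambda^2U$. For each $j$, add two coordinates carrying $\sqrt{12\Lambda U|a_j|/n}\,(\cos\omega_jt,\sin\omega_jt)$. Also give each time $t$ a coordinate of its own with value $\sqrt{J_0/n}$. The expected objective of the whole series is
$$\bar f_J(x)=J_0\|x\|^2+12\Lambda U\sum_j|a_j||x(z_j)|^2+(m-J)F(x)+JH(x).$$
Every realization has $G\succeq J_0I$ and $\mathrm{tr}(K)\le2U'$. Its condition number is thus $O(\Lambda^2\epsilon m)$, which is at most $\kappa$ when $c$ is small.

**Lemma 6.** *There are $J,J'\in[J_0,J_2]$ with $|J-J'|=O(\Lambda^6\sqrt\epsilon\,J_0)$ such that no filter is $(1+14\epsilon)$-approximate for both $\bar f_J$ and $\bar f_{J'}$.*

*Proof.* Let $\Psi(J)=\min_{x_0=1}\bar f_J(x)$. This function is concave and nonnegative on $[0,J_2]$. The filter $x(z)=1$ shows that $\Psi\le U'$. By (13), the filter $h/h_0$ shows that $\Psi(J_0)\le U$.

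On the other hand, (14) with Cauchy–Schwarz, and (12), give
$$\bar f_J(x)\ge3U\ \text{ if }|x(1)|<Y/2,\qquad\bar f_J(x)\ge\frac{Jm}{2J_0}=\frac{2UJ}{J_1}\ \text{ otherwise}. \tag{15}$$
In particular $\Psi(J_1)\ge2U$. Let $\Delta=4\sqrt\epsilon J_2$.

If $\Delta>J_0$, take $J_0$ and $J_2$. Their distance is at most $(J_2/J_0)\Delta$, as required. By (15), a $2$-approximate filter has $|x(1)|\ge Y/2$ for $J_0$ and $|x(1)|<Y/2$ for $J_2$. This suffices, since $1+14\epsilon\le2$.

If $\Delta\le J_0$, consider $\Psi$ on the grid $J_0,J_0+\Delta,\dots$ within $[J_0,J_2]$. By concavity, the first segment has slope at least $U/J_1=4U'/J_2$. The last segment starts beyond $J_2/2$, so its slope is at most $2U'/J_2$. There are at most $J_2/\Delta$ segments, so some interior grid point $J_*$ satisfies
$$2\Psi(J_*)-\Psi(J_*-\Delta)-\Psi(J_*+\Delta)\ge2U'\Delta^2/J_2^2=32\epsilon U'.$$
Since $\bar f_J$ is affine in $J$, a filter that is $(1+14\epsilon)$-approximate at both $J_*\pm\Delta$ would bound the left side by $28\epsilon U'$. So we may take these two values. ∎

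**Lemma 7.** *For these $J$ and $J'$, the two distributions of the algorithm's transcript have Kullback–Leibler divergence $O(\Lambda^{13}q/(Pm))$.*

*Proof.* A query reveals at most whether two given residues in one slot are matched and, if so, whether their pair is flipped. We give the algorithm this information. Call the discovery of a new matched pair a *hit*.

We first bound the number of hits by a standard switching argument (cf. Assadi, Chen and Khanna 2019). The flips, indexed by left endpoints, are independent of the matchings. Condition on the flips and on the matchings of all slots but one. Let $q'$ be the number of queries to the remaining slot. *Expose* a pair when it is hit or when one of its endpoints has appeared in at least $P/8$ queries. The second rule exposes at most $16q'/P$ pairs.

Suppose that fewer than $P/2$ pairs are exposed, and that the next query $(s,t)$ has unexposed endpoints. The matching is uniform among those consistent with the answers and exposures so far. A consistent matching containing $(s,t)$ has at least $P/4-1$ other unexposed pairs $(s',t')$ for which neither $(s,t')$ nor $(s',t)$ has been queried. Switching partners gives a consistent matching without $(s,t)$, from which the original matching and the switch can be recovered. So the query hits with probability at most $4/P$.

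The final number $X\le P$ of exposed pairs thus has $\mathbb EX\le2\,\mathbb E\min\{X,P/2\}\le40\,\mathbb Eq'/P$. Summing over slots, the expected number of hits is at most $40q/P$.

Now apply the chain rule to the transcript. Whether a query hits has the same conditional law under $J$ and $J'$. If a flip has already been seen in the slot, the new pair is unflipped. Otherwise, after $j$ earlier hits in the slot, it is flipped with probability $J/(m-jJ)$ or $J'/(m-jJ')$. These numbers lie in $[J_0/m,1/2]$ and differ by at most $4|J-J'|/m$. Each hit therefore contributes $O((J-J')^2/(mJ_0))=O(\Lambda^{13}/m)$. ∎

**Theorem 8.** *Let $\epsilon\le1/20$, $\kappa\ge2$, $n\ge d^5/\epsilon$ and $\gamma=\max\{1,\epsilon n/\kappa\}$. An algorithm that returns a $(1+\epsilon)$-approximate filter with probability $9/10$ whenever $\mathrm{tr}(K)\le\kappa\lambda_{\min}(G)$ must make $\tilde\Omega(n+nd/\gamma)$ queries.*

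*Proof.* It remains to pass from $f$ to $\bar f_J$. The unflipped pairs in a slot contribute at most $P^2F(x)$ in total. For a flipped pair, write
$$\psi_s+\psi_t=(\psi_{s'}+\psi_{t'})+(\psi_s-\psi_{t'})-(\psi_{s'}-\psi_t)$$
and average over $(s',t')$. This bounds its contribution by $3H(x)+6P^2F(x)$. So one slot contributes at most
$$(3/J_0+14P^2/m)\,\bar f_J(x)\le(4\epsilon/\Lambda)\,\bar f_J(x).$$
The slots are independent, so (3) gives $f\approx_{\sqrt\epsilon}\bar f_J$ with high probability. By Lemma 1, the output is $(1+14\epsilon)$-approximate for $\bar f_J$ with probability at least $0.8$. The same holds for $J'$.

By Lemma 6, the two transcript distributions are at total variation distance at least $0.6$. Lemma 7 and Pinsker's inequality give $q=\Omega(Pm/\Lambda^{13})=\tilde\Omega(nd/\gamma)$. ∎

Theorems 4 and 8 together prove (2).

## 4 Applications

**Ridge Autoregression.** Inequality (4) implies $\hat G+\lambda I\approx_{2\eta}G+\lambda I$. So for any series, $f(x)+\lambda\|x\|^2$ can be minimized over $x_0=1$ within a factor $1+\epsilon$ at the cost in Theorem 4, with $\kappa=\mathrm{tr}(K)/\lambda$.

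**Kernels with a Noise Term.** Suppose $K_{tt}\le1$ and $K\succeq\sigma^2I$, as when a white noise term is added to the kernel. Then $G\succeq n\sigma^2I$, so we may take $\kappa=2/\sigma^2$. For $n\ge d^5/\epsilon$, Theorem 4 uses $\tilde O(n)$ queries even when $\sigma^2$ is as small as $d^{3/2}/(\epsilon n)$.

**Vector Autoregression.** For the linear kernel on $\mathbb R^p$, all of $K$ can be recovered with $O(np)$ queries by maintaining a basis among the points seen so far. Theorem 5 with $k=1$ and $r=\min\{d-1,p-2\}$ gives a matching bound. So for $d\ge2$, $p\ge3$ and $n\ge2d$, any finite approximation with probability $2/3$ takes $\Theta(n\min\{d,p\})$ inner products.

**The Polynomial and Gaussian Kernels.** Theorem 5 also holds for the kernels $(1+\langle b,b'\rangle)^j$ with $j\ge1$ and $e^{-\|b-b'\|^2/2}$. Their feature maps satisfy $\phi(b)=\phi(0)+Rb+O(\|b\|^2)$, where $R$ is a nonzero multiple of an isometry whose range is orthogonal to $\phi(0)$.

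After fixing $\tau$, take $b_t=\nu v_t$ with $\nu$ sufficiently small. Up to scaling, the features are then the vectors $v_t$, plus a constant orthogonal coordinate, plus errors of norm at most $1$. The constant coordinate adds a nonnegative multiple of $x(1)^2$ to $f_\ell$, and this vanishes at every $x^{(\ell)}$. The errors, together with the $\xi_t$, fit within the perturbation of norm $2$ allowed above. So solutions still have norms in the disjoint intervals $I_\ell$. Finally, each kernel value can be computed from one inner product and the free diagonal, so the same query bound follows.

## References

- S. Assadi, Y. Chen and S. Khanna. Sublinear algorithms for $(\Delta+1)$ vertex coloring. SODA 2019.
- A. Backurs, P. Indyk, C. Musco and T. Wagner. Faster kernel matrix algebra via density estimation. arXiv:2102.08341, 2021.
- N. Cesa-Bianchi, Y. Mansour and O. Shamir. On the complexity of learning with kernels. COLT 2015.
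- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.
- I. Daubechies, A. Grossmann and Y. Meyer. Painless nonorthogonal expansions. J. Math. Phys. 27, 1986.
- C. L. Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. Proc. IRE 34, 1946.
- M. Fernández, D. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394, 2019.
- I. Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. SPAA 2014.
- R. Kumar and C. V. Jawahar. Kernel approach to autoregressive modeling. National Conference on Communications, 2007.
- M. Li, G. Miller and R. Peng. Iterative row sampling. FOCS 2013.
- R. Meyer, C. Musco, C. Musco, D. Woodruff and S. Zhou. Fast regression for structured inputs. arXiv:2203.07557, 2022.
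- C. Musco and C. Musco. Recursive sampling for the Nyström method. NeurIPS 2017.
- C. Musco and D. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. FOCS 2017.
- X. Shi and D. Woodruff. Sublinear time numerical linear algebra for structured matrices. AAAI 2019; arXiv:1912.06060.
- A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. SIAM J. Matrix Anal. Appl. 31, 2010.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
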